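\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\zl}{\lambda}
\newcommand{\ZD}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\zProof}{\noindent{\bf\underbar{Proof}.}\ }
\newcommand{\zdia}{~~\rule{1mm}{2mm}\par\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{Identification in optimal time of a space varying relaxation kernel in a convex body with constant wave speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We study scalar waves in a body $\Omega\subset\R^n$, $n\ge3$, with persistent memory. The wave fronts travel with speed $1$. The memory kernel is an unknown function of position and time, of finite smoothness, with no product structure and no analyticity. When $\Omega$ is smooth and convex, we prove that the response of the whole boundary during the time interval $(0,T)$ determines the kernel exactly on the set $t+2\dist(x,\partial\Omega)<T$. This is the largest set allowed by the speed of propagation. We also prove a local version, in which the measurements are taken on a cap of the boundary and convexity is not needed. The proof rests on a maximum principle for a $\bar\partial$ equation satisfied by products of complex exponential solutions.

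\section{Introduction}

In a heterogeneous viscoelastic material, each point relaxes in its own way. The scalar Maxwell--Boltzmann model of such a body is
\begin{equation}\label{eq:MB}
w_t(x,t)=\operatorname{div}\int_0^tN(x,t-r)\nabla w(x,r)\ZD r,\qquad x\in\Omega\subset\R^n .
\end{equation}
We assume $N(x,0)=1$, so that wave fronts have speed $1$. We also consider
\begin{equation}\label{eq:MC}
w_{tt}=\Delta w+\alpha(x)w_t+q(x)w+\int_0^tK(x,t-r)w(x,r)\ZD r .
\end{equation}
The body is at rest for $t\le0$, and a deformation $w=f\in C_c^\infty(\partial\Omega\times(0,\infty))$ is imposed on its boundary. The \emph{response operator} $R_T$ maps $f$ to the traction $\int_0^tN(x,t-r)\partial_\nu w(x,r)\ZD r$ in the case of~(\ref{eq:MB}), and to $\partial_\nu w$ in the case of~(\ref{eq:MC}). Both are observed on $\partial\Omega\times(0,T)$.

Pandolfi~\cite{Pandolfi} identified the coefficient $q(x)$ of a string with a known kernel $N(t)$, by extending the boundary control method to equations with memory. A distinctive property of that method is its optimality in time: for the wave equation, in any dimension, a point is identified as soon as an echo can return from it~\cite{Belishev}. We ask whether this remains true when the unknown is the memory itself.

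Let $d(x)=\dist(x,\partial\Omega)$. A signal needs the time $d(x)$ to reach $x$, a further time $t$ to feel the value $N(x,t)$, and the time $d(x)$ to come back. So the most we can hope to identify is the kernel on
\[
E_T=\{(x,t)\in\Omega\times[0,T):\ t+2d(x)<T\}.
\]
We say that two systems~(\ref{eq:MB}) \emph{agree} on a set $E$ if $N_1=N_2$ on $E$. Two systems~(\ref{eq:MC}) agree on $E$ if $K_1=K_2$ a.e.\ on $E$, and $\alpha_1(x)=\alpha_2(x)$, $q_1(x)=q_2(x)$ whenever $(x,0)\in E$. The following theorems concern two systems of the same type, with the regularity stated in Sect.~\ref{sec:ass}.

\begin{Theorem}\label{T:main}
Let $n\ge3$ and let $\Omega$ be convex. The two systems have the same response operator $R_T$ if and only if they agree on $E_T$.
\end{Theorem}

The identification follows from a local statement. For a unit vector $\theta$ put
\[
d_\theta(x)=\max_{y\in\overline\Omega}\theta\cdot(y-x),\qquad
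\Gamma_\theta=\{x\in\partial\Omega:\ 2d_\theta(x)<T\}.
\]

\begin{Theorem}\label{T:cap}
Let $n\ge3$, with $\Omega$ not necessarily convex. Suppose that the two responses coincide on $\Gamma_\theta\times(0,T)$ for every $f$ supported in $\Gamma_\theta\times(0,\infty)$. Then the systems agree on the set $t+2d_\theta(x)<T$.
\end{Theorem}

\begin{Remark}{\rm
\begin{itemize}
\item The model of~\cite{Pandolfi}, with a space varying kernel, is
\[
w_t=\int_0^tN(x,t-r)(\Delta+q)w(x,r)\ZD r .
\]
Let $N\in W^{3,1}(0,T;C^{n+2}(\overline\Omega))$, $N(x,0)=1$, and let $R(x,\cdot)$ be the resolvent kernel of $N_t(x,\cdot)$. MacCamy's transformation gives~(\ref{eq:MC}) with the coefficients $R(x,0)$, $q+R_t(x,0)$ and $R_{tt}$. By Theorem~\ref{T:main}, the map $f\mapsto\partial_\nu w$ of a convex body carries exactly the restriction of $R+tq$ to $E_T$. So each of $N$ and $q$ is identified there when the other is known.
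\item These are uniqueness theorems, and we give no reconstruction algorithm. We do not treat $n=2$ or a variable front speed, and we do not reach all of $E_T$ for nonconvex bodies.
\end{itemize}}
\end{Remark}

We now compare with earlier work. If the response is known for all times, the Laplace transform gives an elliptic inverse problem at each frequency, to which the method of Sylvester and Uhlmann~\cite{SU} applies. For kernels depending on $x$ and $t$, see~\cite{BD,BDI,Janno}. The elliptic problem has recently been solved with data on any boundary patch~\cite{OpenAI,CFKU}; see also~\cite{CGO}. With a finite observation time, the elliptic data are not known exactly at any frequency. Finite times were considered in~\cite{Dyatlov,BDU} for memory in the lower order terms. For memory in the principal part, high frequency methods recover the expansion of the kernel at $t=0$, see Romanov~\cite{Romanov}, Covi, de Hoop and Salo~\cite{CHS}, and Grebnev and Stefanov~\cite{GS}. The papers~\cite{Romanov,CHS} allow a variable speed under geometric conditions, but the expansion determines the kernel only under an additional assumption such as analyticity in time. We know of no earlier result that reaches $E_T$ for a general kernel. Theorem~\ref{T:freq} below can be read as a multidimensional form, for frequency dependent potentials, of Simon's local Borg--Marchenko theorem~\cite{Simon}.

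The proof borrows several ideas. Exponential decay was propagated by the maximum principle in the linearized Calder\'on problem in~\cite{DKSU}. There the transform to be estimated is holomorphic. Ours is not, and it satisfies instead a version of the $\bar\partial$ equation of inverse scattering~\cite{BC,HN}. We construct the solutions with an averaged fundamental solution, as in~\cite[Sect.~7.3 and~10.2]{Hormander}, and we study the set where decay fails by touching it with smooth surfaces, as in~\cite{Bony}. The main new point is that the decay survives the coupling in the $\bar\partial$ equation, with only a polynomial loss in the spatial frequency (Theorem~\ref{T:decay}).

Sect.~\ref{sec:prel} translates the problem to the frequency domain. The $\bar\partial$ equation for products is derived in Sect.~\ref{sec:dbar}, and the decay is propagated in Sect.~\ref{sec:prop}. The kernel is identified in Sect.~\ref{sec:id}.

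\subsection{Assumptions and notation}\label{sec:ass}

\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge3$, is a bounded domain with $C^\infty$ boundary.
\item In~(\ref{eq:MB}), $N\in W^{2,1}(0,T;C^{n+4}(\overline\Omega))$ and $N(x,0)=1$.
\item In~(\ref{eq:MC}), $\alpha,q\in C^{n+2}(\overline\Omega)$ and $K\in L^1(0,T;C^{n+2}(\overline\Omega))$.
\end{itemize}
We extend $N$ and $K$ to $t>T$ with the same regularity and with bounded support. By causality this does not change $R_T$.

\paragraph{Notations}
A hat denotes the Laplace transform in time. Its variable is $\zl$, and throughout
\[
s=\Re\zl .
\]
The product $z\cdot z'$ on $\C^n$ and the boundary pairing $\langle\cdot,\cdot\rangle$ are bilinear. We write $z^2=z\cdot z$, while $|z|$ is the Hermitian norm. $B_r$ is the ball of radius $r$ centered at $0$. The positive constants $C$ and $c$ may change from line to line. We shall often use
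\begin{equation}\label{eq:quadric}
\zeta^2=\zl^2\quad\Longrightarrow\quad
|\zeta|^2=2|\Re\zeta|^2-\Re\zl^2,\qquad|\zeta|\ge|\zl|,\qquad|\Re\zeta|\ge s .
\end{equation}

\section{Preliminaries}\label{sec:prel}

Let $g$ be holomorphic with $|g(\zl)|\le M|\zl|^j$ in a half plane $s\ge s_1>0$, and let $b\ge0$. By the Paley--Wiener and Phragm\'en--Lindel\"of theorems, the following are equivalent:
\begin{enumerate}
\item the inverse Laplace transform of $g$ vanishes for $t<b$;
\item $g(\zl)=O(\zl^Ce^{-b\zl})$ as $\zl\to+\infty$ along the real axis;
\item $|g(\zl)|\le M|\zl|^je^{-b(s-s_1)}$ for $s\ge s_1$, with the same $M$ and $j$.
\end{enumerate}
We then say that $g$ has \emph{delay} $b$. For $b\le0$ this imposes no condition. For operators, the definition is applied to the matrix elements. By the third property, a delay is preserved under pointwise limits with a common polynomial bound.

Both our systems lead to the equation
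\begin{equation}\label{eq:P}
PU:=(-\Delta+\zl^2-V(x,\zl))U=0,\qquad\|V(\cdot,\zl)\|_{C^{n+2}}\le C|\zl|,
\end{equation}
with $V$ holomorphic in a right half plane. For~(\ref{eq:MC}) we take $U=\hat w$ and $V=\alpha\zl+q+\hat K$. For~(\ref{eq:MB}) we take
\begin{equation}\label{eq:Liouville}
m=(\zl\hat N)^{1/2}=1+O(|\zl|^{-1}),\qquad U=m\hat w,\qquad V=\zl^2(1-m^{-2})-\frac{\Delta m}m .
\end{equation}
We extend $V$ to $x\in\R^n$ by a linear extension operator, keeping the bound in~(\ref{eq:P}).

For large $s$,
\[
\Re\Big(\bar\zl\int_\Omega\big(|\nabla U|^2+(\zl^2-V)|U|^2\big)\ZD x\Big)\ge\frac s2\int_\Omega\big(|\nabla U|^2+|\zl U|^2\big)\ZD x .
\]
So the Dirichlet problem for~(\ref{eq:P}) is uniquely solvable, with holomorphic dependence on $\zl$ and polynomial bounds. Inverting the Laplace transform gives the solutions of~(\ref{eq:MB}) and~(\ref{eq:MC}). Let $\Lambda(\zl):H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ be the map $U|_{\partial\Omega}\mapsto\partial_\nu U$. It is the transform of the response of~(\ref{eq:MC}). The transform of the response of~(\ref{eq:MB}) is $\zl^{-1}\Sigma$, where
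\begin{equation}\label{eq:Sigma}
\Sigma=m\Lambda m-m\,\partial_\nu m .
\end{equation}
Two responses coincide up to time $T$ exactly when the difference of their transforms has delay $T$. If $P_jU_j=0$ for two potentials $V_1,V_2$, Green's formula gives
\begin{equation}\label{eq:Green}
\langle(\Lambda_2-\Lambda_1)U_1,U_2\rangle=\int_\Omega(V_1-V_2)U_1U_2\ZD x .
\end{equation}

Our central result is the following one.

\begin{Theorem}\label{T:freq}
Let $n\ge3$ and let $V_1,V_2$ be as in~(\ref{eq:P}). Suppose that $\langle(\Lambda_1-\Lambda_2)f,g\rangle$ has delay $T$ for all $f,g\in C_c^\infty(\Gamma_\theta)$. Then $V_1(x,\cdot)-V_2(x,\cdot)$ has delay $T-2d_\theta(x)$ for every $x\in\Omega$.
\end{Theorem}

We need three lemmas, which are proved in the appendix. The first one expresses the finite speed of propagation.

\begin{Lemma}\label{L:speed}
\begin{enumerate}
\item If $V_1(x,\cdot)-V_2(x,\cdot)$ has delay $T-2d(x)$ for every $x\in\Omega$, then $\Lambda_1-\Lambda_2$ has delay $T$.
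\item Under the hypothesis of Theorem~\ref{T:freq}, let $T'<T$. For large $s$ and all solutions of $P_jU_j=0$ in $H^1(\Omega)$,
\[
\Big|\int_\Omega(V_1-V_2)U_1U_2\ZD x\Big|\le C|\zl|^Ce^{-T's}\|e^{sd_\theta}U_1\|_{H^1(\Omega)}\|e^{sd_\theta}U_2\|_{H^1(\Omega)} .
\]
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{L:Carleman}
Let $|V|\le C_0|\zl|$. There is $\gamma_0$, depending only on $C_0$, such that
\[
\|e^\varphi v\|_{L^2}\le\|e^\varphi(-\Delta+\zl^2-V)v\|_{L^2},\qquad\varphi=a\cdot x+\gamma|x|^2,
\]
for all $a\in\R^n$, $\gamma\ge\gamma_0$, $|\zl|\ge\gamma_0$ and all compactly supported $v\in H^2(\R^n)$.
\end{Lemma}

Now we introduce the special solutions. Fix $\beta,\chi\in C_c^\infty(B_1)$ with $\int\beta=1$ and $\chi=1$ on $B_{1/2}$. For $a\in\R^n$ and $f\in H_0^{n+2}(B_1)$ put $\tilde f(z)=\int e^{-z\cdot y}f(y)\ZD y$ and
\[
G(a,\zl)f(x)=(2\pi)^{-n}\int_{\C^n}e^{z\cdot x}\tilde f(z)\,\frac{\beta(\Re z-a)}{\zl^2-z^2}\ZD z ,
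\]
where $\ZD z$ is Lebesgue measure. By Fourier inversion, $(-\Delta+\zl^2)Gf=f$.

\begin{Lemma}\label{L:CGO}
There is $\epsilon_0>0$ with the following property. Let $\|V(\cdot,\zl)\|_{C^{n+2}}\le\epsilon_0|\zl|$, let $s$ be large, and let $\zeta^2=\zl^2$, $|\Re\zeta-a|\le1$. Then the equation
\[
u=e^{\zeta\cdot x}+G(a,\zl)(\chi Vu)
\]
has a unique solution $u=u(\zeta,a,\zl)\in H^{n+2}(B_1)$. It depends continuously on the parameters, it solves $Pu=0$ in $B_{1/2}$, and
\begin{equation}\label{eq:CGO}
\|e^{-\zeta\cdot x}u-1\|_{H^{n+2}(B_1)}\le C|\zl|/|\zeta| .
\end{equation}
If $\zeta$ and $\zl$ are holomorphic functions of $\tau\in\C$ and $a-\Re\zeta$ is constant, then $u$ is smooth in $\tau$ and
\begin{equation}\label{eq:dbaru}
\frac{\partial u}{\partial\bar\tau}=\int u(z,a,\zl)\ZD\mu_\tau(z),\qquad\|\mu_\tau\|\le C\,\frac{|\zl|\,|\zeta'(\tau)|}{|\zeta|^2}.
\end{equation}
Here $\mu_\tau$ is a complex measure on $\{z:\ z^2=\zl^2,\ |\Re z-a|\le1\}$.
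\end{Lemma}

\section{A $\bar\partial$ equation for products of solutions}\label{sec:dbar}

We prove Theorem~\ref{T:freq} by contradiction, and the setting introduced now is kept until that proof ends in Sect.~\ref{sec:id}. A dilation replaces $V_j$, $\Omega$, $T$ by $\delta^2V_j(\delta x,\zl/\delta)$, $\Omega/\delta$, $T/\delta$. So we may assume that Lemma~\ref{L:CGO} applies to both potentials. Define $Y$ by
\[
\hat Y(x,\zl)=\zl^{-3}\big(V_1(x,\zl)-V_2(x,\zl)\big).
\]
It is continuous on $\overline\Omega\times\R$ and zero for $t\le0$. If the theorem is false, the support $S$ of $Y$ contains a point with $t+2d_\theta(x)=T-2\eta$, $\eta>0$.

Let $D$ be the diameter of $\Omega$ and $r_0=\min\{1,\eta/(6D)\}$. The concave function $e\mapsto\min_S(t-2e\cdot x)$ is differentiable almost everywhere in $\R^n$, and where it is differentiable the minimizer is unique. We fix such a vector $e$, with
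\[
|e-\theta|<r_0,\qquad\kappa:=|e|\ge1 .
\]
We move the origin of $\R^n$ so that the minimizer is $(0,t_0)$. Then
\begin{equation}\label{eq:t0}
t_0+2d_\theta(0)\le T-2\eta+2r_0D .
\end{equation}
With $\Omega'=\Omega\cap B_{1/8}$, we also have
\begin{equation}\label{eq:Y}
e^{s(t_0+2e\cdot x)}|\hat Y(x,\zl)|\le
\begin{cases}C&\mbox{in }\Omega',\\ Ce^{-cs}&\mbox{in }\Omega\setminus\Omega'.\end{cases}
\end{equation}

A \emph{state} is a point $X=(p,\zl)\in\R^n\times\C$ with $s>0$. We associate to it
\[
a_1=se+p,\qquad a_2=se-p,\qquad\varrho=(|p|^2+|\zl|^2)^{1/2},\qquad\varepsilon=|\zl|/\varrho .
\]
A \emph{pair} consists of two vectors with $\zeta_1^2=\zeta_2^2=\zl^2$. Writing $\zeta_1=k+\ell$ and $\zeta_2=k-\ell$, this means
\begin{equation}\label{eq:pair}
k\cdot\ell=0,\qquad k^2+\ell^2=\zl^2 .
\end{equation}
The pair is \emph{over} $X$ if $\Re\zeta_j=a_j$, and \emph{near} $X$ if $|\Re\zeta_j-a_j|\le1$, for $j=1,2$. For large $s$ and a pair near $X$, let $u_j=u(\zeta_j,a_j,\zl)$ be the solution of Lemma~\ref{L:CGO} for $V_j$. We put
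\[
F(X,\zeta_1,\zeta_2)=e^{t_0\zl}\int_{\Omega'}\hat Yu_1u_2\ZD x,\qquad\F(X)=\max|F(X,\zeta_1,\zeta_2)| .
\]
The maximum is taken over the pairs near $X$, and $\F(X)=0$ if there are none. The function $\F$ is upper semicontinuous. Since $a_1+a_2=2se$, it is bounded, by~(\ref{eq:CGO}) and~(\ref{eq:Y}).

The measurements enter only through the next lemma.

\begin{Lemma}\label{L:data}
If $|p|\le r_0s$, then $\F(X)\le C|\zl|^Ce^{-cs}$.
\end{Lemma}

\zProof Here $|\zeta_j|\le C|\zl|$. Take $\chi_1\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{1/4}$, and let $\varphi_j=a_j\cdot x+\delta s|x|^2$, with $\delta>0$ small and $s$ large. The function $P_j(\chi_1u_j)$ is supported in $|x|\ge1/4$. By Lemma~\ref{L:Carleman} and duality, on a fixed ball containing $\overline\Omega\cup\overline{B_1}$ there is $v_j$ with
\[
P_jv_j=-P_j(\chi_1u_j),\qquad\|e^{-\varphi_j}v_j\|_{L^2}\le C|\zl|e^{-\delta s/16}.
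\]
So $U_j=\chi_1u_j+v_j$ solves $P_jU_j=0$. Using Caccioppoli's inequality for the second bound, we get
\begin{align*}
\|e^{-a_j\cdot x}(U_j-u_j)\|_{L^2(B_{1/8})}&\le C|\zl|e^{-3\delta s/64},\\
\|e^{-a_j\cdot x}U_j\|_{H^1(\Omega)}&\le C|\zl|^2e^{C_1\delta s},
\end{align*}
with $C_1$ independent of $\delta$. Now
\[
e^{-t_0\zl}F=\int_\Omega\hat YU_1U_2\ZD x-\int_{\Omega\setminus\Omega'}\hat YU_1U_2\ZD x-\int_{\Omega'}\hat Y(U_1U_2-u_1u_2)\ZD x .
\]
For the first integral we use Lemma~\ref{L:speed} with $T'=T-\eta/2$, the inequality $|a_j-s\theta|\le2r_0s$, and~(\ref{eq:t0}). For the other two we use~(\ref{eq:Y}). The result is
\[
|F|\le C|\zl|^C\big(e^{(2C_1\delta-\eta/2)s}+e^{(2C_1\delta-c)s}+e^{-3\delta s/64}\big),
\]
and we fix $\delta$ small enough.\zdia

We move to other states along complex curves. A \emph{disc} through a given state and pair is a holomorphic family $(k(\tau),\ell(\tau),\zl(\tau))$ of solutions of~(\ref{eq:pair}), starting from that pair at $\tau=0$, such that
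\[
k(\tau)-\zl(\tau)e\quad\mbox{is constant}.
\]
The state $X(\tau)$ is carried along by keeping $p(\tau)-\Re\ell(\tau)$ constant. Then the differences $\Re\zeta_j-a_j$ are constant, and $X(\tau)$ is a harmonic function of $\tau$.

For a pair near $X$ we have $|\zeta_j|\ge c\varrho$. So~(\ref{eq:dbaru}) gives, along a disc,
\begin{equation}\label{eq:dbarF}
\begin{gathered}
\frac{\partial F}{\partial\bar\tau}=\int F(X,z,\zeta_2)\ZD\mu_{1,\tau}(z)+\int F(X,\zeta_1,z)\ZD\mu_{2,\tau}(z),\\
\Big|\frac{\partial F}{\partial\bar\tau}\Big|\le h(\tau)\F(X(\tau)),\qquad h=C\,\frac{|\zl|\,(|\zeta_1'|+|\zeta_2'|)}{\varrho^2}.
\end{gathered}
\end{equation}
This equation couples all the pairs near the same state. We use it in the following form.

\begin{Lemma}\label{L:disc}
Let $\Phi$ be a real function of the state. Consider a disc $|\tau|\le r$ through a pair near $X(0)$ at which $|F|=\F>0$. Suppose that, along the disc, $\F e^\Phi$ is largest at $\tau=0$, and
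\[
\Phi(X(\tau))\ge\Re g(\tau)+b|\tau|^2\qquad\mbox{with equality at }\tau=0,
\]
where $g$ is holomorphic and $b\ge0$. Then $1\le e^{-br^2}+2r\sup h$.
\end{Lemma}

\zProof Let $M$ be the value of $\F e^\Phi$ at $\tau=0$ and $H=Fe^g/M$. Then $|H(0)|=1$, $|H|\le e^{-b|\tau|^2}$ and $|\partial H/\partial\bar\tau|\le h$. Apply the Cauchy--Pompeiu formula.\zdia

\section{Propagation of the exponential decay}\label{sec:prop}

Our aim in this section is the following estimate.

\begin{Theorem}\label{T:decay}
For all large real $\zl$ and all $p\in\R^n$, we have $\F(p,\zl)\le C\varrho^Ce^{-c\zl}$.
\end{Theorem}

We have no control on the pair at which $\F$ is attained. So we need functions of the state that are strictly subharmonic along \emph{some} disc through \emph{every} pair. We first construct one for large $\varrho/s$. Then we prove decay where $\varrho/s$ is bounded, and finally we combine the two facts.

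\subsection{A barrier for large $\varrho/s$}

Let
\[
\Psi=s\log\frac s\varrho+s\sqrt{\frac{|\zl|}\varrho}-\sqrt{s|\zl|}-\frac{|\zl|}8,\qquad\Psi_*=\Psi-\frac18\,s\log s .
\]
The function $\Psi$ is homogeneous of degree $1$. Since $s\le|\zl|\le\varrho$,
\begin{equation}\label{eq:Psi}
\Psi\le-s\log(\varrho/s)-|\zl|/8 .
\end{equation}

\begin{Lemma}\label{L:ends}
There are positive constants $\rho_0,c_1,C$ with the following property. Let $|p|\ge r_0s$ and $\varrho\ge\rho_0s$, and let a pair satisfy $|\Re\zeta_j-a_j|\le r_0s^2/(2|\zl|)$, $j=1,2$. Then there are a disc through it and a holomorphic $g$ such that, for $|\tau|\le c_1\sqrt\varepsilon$,
\begin{gather*}
|\zl(\tau)-\zl|\le s/2,\qquad|p(\tau)-p|\le\varrho/4,\qquad|\zeta_j'(\tau)|\le C\varrho,\\
\Psi_*(X(\tau))\ge\Re g(\tau)+c_1s\sqrt\varepsilon\,|\tau|^2\qquad\mbox{with equality at }\tau=0 .
\end{gather*}
Quantities written without the argument $\tau$ are taken at $\tau=0$.
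\end{Lemma}

\zProof The function $\Psi_*$ is homogeneous up to a multiple of $s$, which is harmonic along discs. So we may assume $s=1$. The hypotheses and~(\ref{eq:quadric}) give
\[
|\Re k-e|\le\frac1{2|\zl|},\qquad\frac12\le|k|\le C\varrho,\qquad\frac{r_0}2\le\frac{|p|}2\le|\ell|\le C\varrho .
\]
Split $\Psi_*=\Psi_0+\Psi_1$, where
\[
\Psi_0=\frac78s\log s-\sqrt{s|\zl|}-\frac{|\zl|}8,\qquad\Psi_1=-s\log\varrho+s\sqrt{|\zl|/\varrho}.
\]
At $s=1$, the Laplacian of $\Psi_0$ in the $\zl$ plane is
\[
\frac78+\frac14|\zl|^{1/2}-\frac34|\zl|^{-3/2}-\frac1{8|\zl|}\ge\frac14|\zl|^{1/2}.
\]
Its third derivatives are $O(|\zl|^{1/2})$ within distance $1/2$ of $\zl$. Hence, for a holomorphic polynomial $g_0$,
\begin{equation}\label{eq:Psi0}
\Psi_0(\zl+\mu)\ge\Re g_0(\mu)+\frac1{32}|\zl|^{1/2}|\mu|^2\qquad(|\mu|\le c).
\end{equation}

We shall construct discs of a fixed radius on which $\zl(\tau)-\zl=O(|\tau|)$ and $\ell(\tau)-\ell=O(\varrho|\tau|)$. On a smaller disc the first three inequalities of the lemma hold, and $\Psi_1(X(\tau))+s(\tau)\log\varrho$ is bounded in $C^3$. So
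\begin{equation}\label{eq:Psi1}
\Psi_1(X(\tau))\ge\Re g_1(\tau)+\frac L4|\tau|^2-C|\tau|^3,
\end{equation}
where $g_1$ is holomorphic and $L$ is the Laplacian of the left side at $0$. Both~(\ref{eq:Psi0}) and~(\ref{eq:Psi1}) are equalities at the origin. We distinguish three cases. The thresholds are chosen in this order: $k_0$ large, $\varepsilon_1$ small, $\rho_0$ large. We put $\ell_0=\ell/|\ell|$.

\emph{Case 1: $\varepsilon\le\varepsilon_1$ and $|k|\ge k_0$.} We take $\zl(\tau)=\zl+\tau$, $k(\tau)=k+\tau e$ and $\ell(\tau)=\ell+|\ell|y(\tau)$. Equations~(\ref{eq:pair}) become
\begin{equation}\label{eq:IFT}
\frac k{|k|}\cdot y=-\frac{\tau\,e\cdot(\ell_0+y)}{|k|},\qquad
2\ell_0\cdot y+y^2=\frac{2\tau(\zl-k\cdot e)+\tau^2(1-\kappa^2)}{|\ell|^2}.
\end{equation}
Since $k\cdot\ell=0$, the distance from $k$ to $\C\ell$ is at least $|k^2|/|k|$. Moreover $|k^2|\ge|k|^2-2|\Re k|^2\ge|k|^2/2$. So $k/|k|$ and $\ell_0$ are uniformly independent. We restrict $y$ to the span of $\bar k$ and $\bar\ell$ and apply the implicit function theorem. As $|\ell|\ge\varrho/4$, we obtain a bounded solution on a fixed disc, with $y(0)=0$ and $y'(0)=O(1/k_0+\varepsilon)$.

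It follows that $|L|\le C(1/k_0+\sqrt\varepsilon)$, with $C$ independent of the thresholds. We choose them so that $|L|\le1/16$. The sum of~(\ref{eq:Psi0}) and~(\ref{eq:Psi1}) then gives the assertion.

\emph{Case 2: $\varepsilon\le\varepsilon_1$ and $|k|\le k_0$.} Now $\ell^2=\zl^2-k^2=O(\varepsilon^2|\ell|^2)$. We take
\[
\zl(\tau)=\zl+\mu(\tau),\quad k(\tau)=k+\mu(\tau)e,\quad\ell(\tau)=(1+\tau)(\ell+|\ell|y(\tau)).
\]
The equations are
\begin{gather*}
k\cdot y+\mu\,e\cdot\ell_0+\mu\,e\cdot y=0,\\
2\ell_0\cdot y+y^2=\frac{\ell^2+2\mu(\zl-k\cdot e)+\mu^2(1-\kappa^2)}{(1+\tau)^2|\ell|^2}-\frac{\ell^2}{|\ell|^2}.
\end{gather*}
The last right side vanishes at $\tau=\mu=0$ and is $O(\varepsilon^2)$ for $|\tau|,|\mu|\le1/2$. The vectors $(k,e\cdot\ell_0)$ and $(\ell_0,0)$ are independent: otherwise $k\cdot e=0$, whereas $\Re k\cdot e\ge1/2$. By compactness they are uniformly independent. So for small $\varepsilon_1$ there is a solution $(y,\mu)=O(\varepsilon^2|\tau|)$ on a fixed disc.

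We have $p(\tau)=\Re((1+\tau)\ell)+O(\varepsilon\varrho)$. The identity $2|\Re z|^2=|z|^2+\Re z^2$ gives
\[
\varrho(\tau)=\varrho\,|1+\tau|\,(1+O(\varepsilon)).
\]
Also $s(\tau)$ and $|\zl(\tau)|/|\zl|$ are $1+O(\varepsilon)$. These errors hold in $C^2$. Since $\log|1+\tau|$ is harmonic and the Laplacian of $|1+\tau|^{-1/2}$ at $0$ is $1/4$,
\[
L=\frac14\sqrt\varepsilon+O(\varepsilon)\ge\frac18\sqrt\varepsilon
\]
for small $\varepsilon_1$. We add~(\ref{eq:Psi0}) and~(\ref{eq:Psi1}), drop the term in $|\mu|^2$, and restrict to $|\tau|\le c_1\sqrt\varepsilon$.

\emph{Case 3: $\varepsilon\ge\varepsilon_1$.} We use~(\ref{eq:IFT}) again. One of $|k^2|$ and $|\ell^2|$ is at least $|\zl|^2/2\ge c\varrho^2$. So $k/|k|$ and $\ell_0$ are uniformly independent, as in Case~1. The imaginary part of the second equation in~(\ref{eq:pair}) is
\[
\Re k\cdot\Im k+\Re\ell\cdot\Im\ell=\Im\zl .
\]
Hence $|\zl-k\cdot e|\le C+|\ell|^2+|k|/|\zl|\le C|\ell|^2$. The coefficients of~(\ref{eq:IFT}) are therefore bounded. We get a bounded solution on a fixed disc, and $|L|\le C$ with $C$ independent of $\rho_0$. As $|\zl|\ge\varepsilon_1\rho_0$, the last term of~(\ref{eq:Psi0}) dominates when $\rho_0$ is large.\zdia

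\subsection{Decay for bounded $\varrho/s$}

Let $Z$ be the set of states $X$ for which there are $X_i\to X$ and $t_i\to+\infty$ with
\[
t_i^{-1}\log\F(t_iX_i)\to0 .
\]
It is a cone, closed in $\{s>0\}$. By Lemma~\ref{L:data} and~(\ref{eq:quadric}),
\begin{equation}\label{eq:Z}
|p|\ge r_0s,\qquad|a_1|\ge s,\qquad|a_2|\ge s\qquad\mbox{on }Z .
\end{equation}
We are going to prove that $Z$ is empty.

A \emph{direction} at a pair is a vector $(\ell',\zl')\in\C^{n+1}$ that satisfies the linearized equations of a disc:
\begin{equation}\label{eq:dir}
\zeta_1\cdot(\zl'e+\ell')=\zeta_2\cdot(\zl'e-\ell')=\zl\zl' .
\end{equation}
For a pair over a point of $Z$, the vectors $\zeta_1,\zeta_2$ are independent. Indeed, dependence would imply $\zeta_1=\pm\zeta_2$, while $\Re k\neq0$ and $\Re\ell\ne0$. So, near such a pair, the directions form a vector bundle of complex rank $n-1$, and $\zl'$ can be prescribed at will. By the implicit function theorem each direction is tangent to a disc, and this disc can be deformed continuously with the pair.

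For a smooth real function $\phi$ of the state, let $\DD\phi$ be the derivative of $\phi(X(\tau))$ with respect to $\Re\tau$ at $0$, and let $\LL\phi$ be its Laplacian at $0$. Both depend only on the direction, because $X(\tau)$ is harmonic.

\begin{Lemma}\label{L:touch}
\begin{enumerate}
\item Suppose that $\phi|_Z$ has a local maximum at $X_0$. Then there is a pair over $X_0$ at which $\DD\phi=0$ and $\LL\phi\le0$ in every direction.
\item Let $Z_0=\{p:\ (p,1)\in Z\}$. Suppose that $\phi=\phi(p/s)$ and that $\phi|_{Z_0}$ has a local maximum at $p_0$. Then there is a pair over $(p_0,1)$ at which $\DD\phi=0$ whenever $\zl'$ is real, and $\LL\phi\le0$ whenever $\zl'=0$.
\end{enumerate}
\end{Lemma}

\zProof 1. Subtracting $|X-X_0|^4$, we may assume that the maximum is strict in a small closed ball. Fix $\gamma>0$. Take $\tilde X_i\to X_0$ and $t_i$ as in the definition of $Z$. Choose $b_i\to+\infty$ with $b_i=o(t_i)$ and $\log\F(t_i\tilde X_i)=o(b_i)$. Let $X_i$ maximize
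\[
\log\F(t_iX)+b_ie^{\gamma\phi(X)}
\]
in the ball. We compare with $\tilde X_i$ and use that $\F$ is bounded. This gives $\liminf\phi(X_i)\ge\phi(X_0)$ and $t_i^{-1}\log\F(t_iX_i)\to0$. So every limit point of $X_i$ lies in $Z$, and $X_i\to X_0$.

Take pairs at which $\F(t_iX_i)$ is attained and divide them by $t_i$. A subsequence converges to a pair over $X_0$. Suppose that $\LL e^{\gamma\phi}>0$ in some direction at this pair. We deform a corresponding disc into discs through the approximating pairs, and multiply these by $t_i$. On a fixed small circle and its interior, $h$ is bounded uniformly in $i$. By Taylor's formula, Lemma~\ref{L:disc} applies with $\Phi=b_ie^{\gamma\phi(\cdot/t_i)}$ and $b=cb_i$. It gives $1\le e^{-cb_ir^2}+Cr$ for every small $r$ and large $i$, which is absurd.

Thus $\LL\phi+\gamma(\DD\phi)^2\le0$ in every direction, at a pair that depends on $\gamma$. The pairs over $X_0$ form a compact set, so we can let $\gamma\to+\infty$.

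2. The functions $\phi(p/s)-|p/s-p_0|^4-j(\arg\zl)^2$ are homogeneous of degree $0$. As $j\to+\infty$, they have local maxima on $Z$ at points converging to $(p_0,1)$. The last term does not contribute to $\DD$ when $\zl'/\zl$ is real, nor to $\LL$ when $\zl'=0$. Apply part~1 and pass to the limit.\zdia

\begin{Theorem}\label{T:empty}
The set $Z$ is empty.
\end{Theorem}

\zProof \emph{Step 1: $Z_0$ is contained in the line $\R e$.} Suppose not, and consider the cosine of the angle between $a_1=e+p$ and $a_2=e-p$,
\[
\phi(p)=\frac{a_1\cdot a_2}{|a_1||a_2|}.
\]
It tends to $-1$ at infinity and exceeds $-1$ off the line. So it attains its maximum on $Z_0$ at a point $p$ with $\phi>-1$. There we also have $\phi<1$: otherwise~(\ref{eq:Z}) gives $r_0\le|p|\le\kappa-1<r_0$. Hence $a_1,a_2$ span a plane $\Pi$, which contains $e$. We show that at every pair over $(p,1)$ there is a direction with real $\zl'$ and $\DD\phi\ne0$. This contradicts Lemma~\ref{L:touch}.

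Suppose first that $\Im\zeta_1,\Im\zeta_2\in\Pi$. There is a disc of pairs in the complexification of $\Pi$, parametrized by $\zl$. We restrict it to real $\zl$ near $1$. In orthonormal coordinates of $\Pi$, write $\zeta_j=\zl(\cos\vartheta_j,\sin\vartheta_j)$ with $\vartheta_j\in\C$. The polar angle of $\Re\zeta_j$ is $\Re\vartheta_j$. Therefore
\[
\phi=\cos\Re(\vartheta_1-\vartheta_2)=|Q|-|1-Q|,\qquad
Q=\cos^2\frac{\vartheta_1-\vartheta_2}2=\frac{k^2}{\zl^2}.
\]
Here $k=\zl e+i\xi$ with a constant real vector $\xi$. Since $|\phi|<1$ and $\kappa\ge1$, we have $Q\ne0,1$ and $\xi\ne0$. Let $v=|\xi|^2/\zl^2$ and let $\vartheta$ be the angle between $e$ and $\xi$. Then
\[
|Q|=|v+\kappa^2\exp(2i\vartheta)|,\qquad|1-Q|^2=|Q|^2+1-2\kappa^2+2v .
\]
In particular $\big|\partial_v|Q|\big|\le1$, and
\[
\partial_v\phi=-\frac{1+\phi\,\partial_v|Q|}{|1-Q|}<0 .
\]
This gives the required direction.

Suppose now that $\Im\zeta_1$ and $\Im\zeta_2$ are not both in $\Pi$. Put $A_j=|a_j|^2-1\ge0$ and $y=\ell'-\zl'p$. At $\zl=1$ we have $\zeta_j\cdot a_j=|a_j|^2$, so~(\ref{eq:dir}) and the definition of $\DD$ give
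\[
\zeta_1\cdot y=-\zl'A_1,\qquad\zeta_2\cdot y=\zl'A_2,\qquad\DD\phi=\Re(\nabla\phi\cdot y).
\]
We compute $\nabla\phi=-b_1a_1+b_2a_2$, where $b_j=(|a_1||a_2|)^{-1}+\phi|a_j|^{-2}$. Moreover
\[
|a_1||a_2|(b_1A_1+b_2A_2)=2(\kappa^2+|p|^2-1)+(\kappa^2-|p|^2)\Big(\frac{A_1}{|a_1|^2}+\frac{A_2}{|a_2|^2}\Big).
\]
This is positive, because the last bracket lies in $[0,2)$, $\kappa\ge1$ and $p\ne0$. In particular $\nabla\phi\ne0$.

If $\DD\phi\neq0$ in a direction with $\zl'=0$, we are done. Otherwise $\nabla\phi$ is a complex combination of $\zeta_1$ and $\zeta_2$. Projection on $\Pi^\perp$ shows that the two coefficients satisfy a nontrivial real linear relation. So
\[
\nabla\phi=\omega(\sigma_1\zeta_1+\sigma_2\zeta_2),\qquad\omega\in\C\setminus\{0\},\quad(\sigma_1,\sigma_2)\in\R^2\setminus\{0\}.
\]
Dividing by $\omega$ and taking real parts, we find $(\sigma_1,\sigma_2)=\Re(1/\omega)(-b_1,b_2)$. Hence $\Re\omega\ne0$. In a direction with $\zl'=1$,
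\[
\DD\phi=\Re\omega\,\Re(1/\omega)\,(b_1A_1+b_2A_2)\ne0 .
\]

\emph{Step 2: $Z_0$ is empty.} Otherwise let $p_0\ne0$ be a point of $Z_0$ of least norm. By Step~1, $\phi=|p-2p_0|^2$ has a local maximum on $Z_0$ at $p_0$. Since $n\ge3$, every pair has a direction with $\zl'=0$ and $\ell'\ne0$. In that direction $\LL\phi=2|\ell'|^2>0$, contrary to Lemma~\ref{L:touch}.

\emph{Step 3: $Z$ is empty.} Suppose that $Z$ has points with $\Im\zl>0$. For a large constant $M$, let
\[
\phi=\Psi/s-M\arg\zl .
\]
By~(\ref{eq:Psi}) and homogeneity, $\phi$ attains its maximum on $Z\cap\{\Im\zl\ge0\}$. By Step~2, $\Im\zl>0$ at the maximum point. Take the pair given by the first part of Lemma~\ref{L:touch}. The gradient of $\phi$ vanishes along every disc through it, so $\LL(s\phi)=s\LL\phi\le0$ in every direction.

Suppose that $\varrho\ge\rho_0s$. We have
\[
s\phi=\Psi_*+\frac18s\log s-Ms\arg\zl .
\]
The last two terms are subharmonic in $\zl$, since the Laplacian of $-s\arg\zl$ is $2\Im\zl/|\zl|^2$. Lemma~\ref{L:ends} then gives a direction with $\LL(s\phi)>0$, a contradiction.

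Suppose that $\varrho\le\rho_0s$. By homogeneity and compactness there is a direction with $\zl'=i\zl$ and $|\ell'|\le Cs$. In it, $\DD\arg\zl=1$ and $|\DD(\Psi/s)|\le C$, with $C$ independent of $M$. For $M>C$ this contradicts $\DD\phi=0$.

Points with $\Im\zl<0$ are excluded in the same way, using $\Psi/s+M\arg\zl$.\zdia

\subsection{The proof of Theorem~\ref{T:decay}}

Theorem~\ref{T:empty}, a compactness argument and Lemma~\ref{L:data} give $c_2>0$ such that
\begin{equation}\label{eq:good}
\F\le Ce^{-c_2s}\qquad\mbox{if }\varrho\le\rho_0s,\quad\mbox{or if }|p|\le r_0s\mbox{ and }|\zl|\le s^2 .
\end{equation}
Let $A$ be a large constant, to be fixed independently of the large parameter $s_0$. On the half space $s\ge s_0$ consider
\[
\Phi=c_2s+\frac A{s_0}\Psi_* .
\]
By~(\ref{eq:Psi}), $\Psi_*\le-(s\log\varrho+|\zl|)/8$. So $\Phi\le c_2s$, and $\Phi\to-\infty$ at infinity. Hence $\F e^\Phi$ attains its maximum $M$ at some state $X$. We claim that
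\begin{equation}\label{eq:M}
M\le Ce^{2c_2s_0},
\end{equation}
with $C$ independent of $s_0$.

This is clear if $M=0$, if $s\le2s_0$, or if $\Phi(X)\le0$. Otherwise $\Phi(X)>0$ gives
\[
|\zl|\le8c_2ss_0/A\le r_0s^2/2,
\]
provided that $A\ge16c_2/r_0$. If $\varrho\le\rho_0s$ or $|p|\le r_0s$, the claim follows from~(\ref{eq:good}).

In the remaining case, Lemma~\ref{L:ends} applies to a pair at which $\F(X)$ is attained. Its disc stays in $s\ge s_0$, and $h\le C\varepsilon$ on it. We use Lemma~\ref{L:disc} with $b=c_1A\sqrt\varepsilon$ and $r=\sqrt{\varepsilon/A}$, which is allowed when $A\ge c_1^{-2}$. We obtain
\[
1\le\exp(-c_1\varepsilon^{3/2})+CA^{-1/2}\varepsilon^{3/2}.
\]
If $A$ is large, this fails for every $\varepsilon\in(0,1]$. So this case does not occur, and~(\ref{eq:M}) is proved.

Finally, let $\zl$ be real and large, and choose $s_0=\zl/4$. We have $-\Psi_*(p,\zl)\le\zl(\log\varrho+2)$. So~(\ref{eq:M}) gives
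\[
\F(p,\zl)\le Me^{-\Phi(p,\zl)}\le C\varrho^{4A}e^{-c_2\zl/2},
\]
as required.\zdia

\section{Identification of the kernel}\label{sec:id}

\subparagraph*{The proof of Theorem~\ref{T:freq}}
Fix $\xi\in\R^n$ and let $k=\zl e+i\xi$, with $\zl$ real and large. The vectors $\ell$ that satisfy~(\ref{eq:pair}) form an algebraic set of dimension at least $n-2\ge1$ at each of its points. So its connected components are unbounded. It contains a point of size $O(\zl)$, namely $\sqrt{\zl^2-k^2}$ times a real unit vector orthogonal to $e$ and $\xi$. Thus, given $\delta>0$, we can choose $\ell$ with $|\ell|=e^{\delta\zl}$.

The resulting pair lies over the state $(\Re\ell,\zl)$. By~(\ref{eq:CGO}),
\[
u_1u_2=e^{2k\cdot x}\big(1+O(\zl e^{-\delta\zl})\big)\qquad\mbox{uniformly in }\Omega'.
\]
Theorem~\ref{T:decay} and~(\ref{eq:Y}) give
\[
\int_{\Omega'}e^{\zl(t_0+2e\cdot x)}\hat Y(x,\zl)e^{2i\xi\cdot x}\ZD x
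=O\big(e^{(C\delta-c)\zl}+\zl e^{-\delta\zl}\big).
\]
We fix $\delta$ small. The left side is holomorphic and bounded in a right half plane. So it has a delay $b>0$, which is independent of $\xi$. This means that
\[
\int_{\Omega'}Y(x,t+t_0+2e\cdot x)e^{2i\xi\cdot x}\ZD x=0\qquad\mbox{for }t<b,\ \xi\in\R^n .
\]
Hence $Y$ vanishes in a neighborhood of $(0,t_0)$ in $\overline\Omega\times\R$. But $(0,t_0)\in S$. This contradiction proves the theorem.\zdia

\subparagraph*{The proof of Theorem~\ref{T:cap}}
For system~(\ref{eq:MC}) the statement is Theorem~\ref{T:freq}. Indeed, $\alpha\zl+q+\hat K$ has a delay $b>0$ exactly when $\alpha=q=0$ and $K=0$ a.e.\ on $(0,b)$.

For system~(\ref{eq:MB}), we know that $\Sigma_1-\Sigma_2$ has delay $T$ on $\Gamma_\theta$. We first identify the Cauchy data of $m$. Let $\Lambda_0$ be the Dirichlet-to-Neumann map of the Laplacian. Harmonic extension is bounded from $H^{-1/2}(\partial\Omega)$ to $L^2(\Omega)$. So Green's formula gives
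\begin{equation}\label{eq:L0}
|\langle(\Lambda_j-\Lambda_0)f,g\rangle|\le C|\zl|^C\|f\|_{H^{-1/2}}\|g\|_{H^{-1/2}} .
\end{equation}
Let $f_l=\psi e^{il\varphi}$, where $\psi\in C_c^\infty(\Gamma_\theta)$ and $\varphi$ are real and $d\varphi\ne0$ on $\supp\psi$. The principal symbol of $\Lambda_0$ is $|\xi|$. Hence, by~(\ref{eq:Sigma}) and~(\ref{eq:L0}),
\[
\lim_{l\to\infty}l^{-1}\langle(\Sigma_1-\Sigma_2)f_l,\bar f_l\rangle=\int_{\partial\Omega}(m_1^2-m_2^2)\psi^2|d\varphi|\ZD S,
\]
with a common polynomial bound in $\zl$. So the limit has delay $T$. Concentrating $\psi$ at a point, we see that $v=m_1-m_2$ has delay $T$ at every point of $\Gamma_\theta$. The same is then true of its tangential derivatives. It follows that
\[
m_1^{-1}\Sigma_1m_1^{-1}-m_2^{-1}\Sigma_2m_2^{-1}=\Lambda_1-\Lambda_2-\Big(\frac{\partial_\nu m_1}{m_1}-\frac{\partial_\nu m_2}{m_2}\Big)
\]
has delay $T$ on $\Gamma_\theta$. We test this operator on $f_l,\bar f_l$, now without the factor $l^{-1}$. By~(\ref{eq:L0}), the contribution of $\Lambda_1-\Lambda_2$ tends to zero. So $\partial_\nu v$ has delay $T$ on $\Gamma_\theta$, and hence so does $\Lambda_1-\Lambda_2$.

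Theorem~\ref{T:freq} now gives $|V_1-V_2|\le C\zl e^{-\zl(T-2d_\theta)}$ for large real $\zl$. From~(\ref{eq:Liouville}),
\[
-\Delta v+\Big(\zl^2+\frac{\zl^2}{m_1m_2}-V_1\Big)v=(V_1-V_2)m_2 .
\]
The bracket is $2\zl^2+O(\zl)$. Let $z=e^{\zl(T-2d_\theta)}v$. Its Cauchy data are $O(\zl^C)$ in $C^2(\partial\Omega)\times C^1(\partial\Omega)$. On $\Gamma_\theta$ this follows from the delays just proved, and elsewhere from $T-2d_\theta\le0$. So $z=z_0+z_1$, with $z_0\in H_0^2(\Omega)$ and $\|z_1\|_{H^2}=O(\zl^C)$.

We apply Lemma~\ref{L:Carleman} to $e^{-\zl(T-2d_\theta)}z_0$, with $\sqrt2\,\zl$ in place of $\zl$, $a=2\zl\theta$ and $\gamma=\gamma_0$. It gives $\|z\|_{L^2(\Omega)}=O(\zl^C)$. Testing against functions with small support, we see that $v(x,\cdot)$ has delay $T-2d_\theta(x)$. So does $\hat N_1-\hat N_2=\zl^{-1}(m_1+m_2)v$.\zdia

\subparagraph*{The proof of Theorem~\ref{T:main}}
For convex $\Omega$ we have $d=\min_{|\theta|=1}d_\theta$. So, by Theorem~\ref{T:cap}, equal responses imply agreement on $E_T$.

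Conversely, let the systems agree on $E_T$. For~(\ref{eq:MC}), apply the first part of Lemma~\ref{L:speed}. For~(\ref{eq:MB}), the function $m_1-m_2$ and its space derivatives have delay $T-2d(x)$ at each $x\in\overline\Omega$, and hence so does $V_1-V_2$. The same lemma and~(\ref{eq:Sigma}) show that $\Sigma_1-\Sigma_2$ has delay $T$.\zdia

\section{Appendix: the proofs of the lemmas of Sect.~\ref{sec:prel}}

\subparagraph*{The proof of Lemma~\ref{L:speed}}
Let $\zl$ be real and large, and let $PU=0$, $U|_{\partial\Omega}=f$. Put $\varphi=(\zl-C_0)\dist(x,\supp f)$, where $|V|\le C_0\zl$. Testing the equation with $e^{2\varphi}\bar U$ gives
\[
\int_\Omega\Big(|\nabla(e^\varphi U)|^2+(\zl^2-\Re V-|\nabla\varphi|^2)|e^\varphi U|^2\Big)\ZD x=\Re\langle\Lambda f,\bar f\rangle .
\]
The coefficient of $|e^\varphi U|^2$ is at least $1$. So $\|e^\varphi U\|_{H^1}\le C\zl^C\|f\|_{H^{1/2}}$. Together with~(\ref{eq:Green}), this proves part~1. Using extensions of $g$ supported close to $\supp g$, it also shows that $\langle\Lambda f,g\rangle$ has delay $\dist(\supp f,\supp g)$.

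For part~2, take a finite smooth partition of unity $\{\chi_i\}$ on $\partial\Omega$, with supports of diameter less than $\delta=(T-T')/3$. Let $d_i$ be the minimum of $d_\theta$ on $\supp\chi_i$. We claim that $\chi_i(\Lambda_1-\Lambda_2)\chi_l$ has delay $T'-d_i-d_l$. If both supports lie in $\Gamma_\theta$, this follows from the hypothesis. Otherwise we have, say, $2d_l\ge T-2\delta$, and then
\[
T'-d_i-d_l\le d_l-d_i-\delta\le\dist(\supp\chi_i,\supp\chi_l).
\]
This proves the claim. Finally,
\[
\|\chi_iU\|_{H^{1/2}(\partial\Omega)}\le C|\zl|e^{-sd_i}\|e^{sd_\theta}U\|_{H^1(\Omega)} .
\]
We insert the partition in~(\ref{eq:Green}) and sum over $i$ and $l$.\zdia

\subparagraph*{The proof of Lemma~\ref{L:Carleman}}
We may take $v\in C_c^\infty$. Put $z=e^\varphi v$ and $f=e^\varphi(-\Delta+\zl^2)v=(P_++P_-)z$, where
\[
P_+=-\Delta-|\nabla\varphi|^2+\Re\zl^2,\qquad P_-=2\nabla\varphi\cdot\nabla+\Delta\varphi+i\Im\zl^2 .
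\]
The operator $P_+$ is symmetric, $P_-$ is skew-symmetric, and $[P_+,P_-]=8\gamma(-\Delta+|\nabla\varphi|^2)$. So
\[
\|f\|^2\ge8\gamma I,\qquad I=\|\nabla z\|^2+\|z\nabla\varphi\|^2 .
\]
Moreover $\zl^2\|z\|^2=(f,z)-(\nabla z-z\nabla\varphi,\nabla z+z\nabla\varphi)$, whence $|\zl|^2\|z\|^2\le\|f\|\|z\|+2I$. It follows that
\[
|\zl|^2\|z\|^2\le\Big(\frac1{|\zl|^2}+\frac1{2\gamma}\Big)\|f\|^2 .
\]
For large $\gamma_0$, the term $Vz$ is absorbed by the left side.\zdia

\subparagraph*{The proof of Lemma~\ref{L:CGO}}
Put $G_\zeta=e^{-\zeta\cdot x}G(a,\zl)e^{\zeta\cdot x}$. With $z=\zeta+v$,
\begin{equation}\label{eq:Gzeta}
G_\zeta f(x)=(2\pi)^{-n}\int e^{v\cdot x}\tilde f(v)\,\frac{\beta(\Re v+\Re\zeta-a)}{\sigma(v)}\ZD v,
\end{equation}
where $\sigma(v)=\zl^2-z^2=-v^2-2\zeta\cdot v$. The integration takes place in the strip $|\Re v|\le2$. We divide it into the boxes $Q_l$ on which $\Im v\in l+[0,1]^n$, $l\in\mathbb Z^n$. Let $\delta_0$ be the Dirac measure on $\C$. We claim that, for large $s$,
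\begin{equation}\label{eq:boxes}
\int_{Q_l}\frac{\ZD v}{|\sigma|}\le\frac C{|\zeta|},\qquad\int_{Q_l}\delta_0(\sigma)\ZD v\le\frac C{|\zeta|^2}.
\end{equation}
If $|z|\le|\zeta|/3$ throughout $Q_l$, then~(\ref{eq:quadric}) gives
\[
\Re\sigma\le2(|z|+2)^2+|z|^2-|\zeta|^2\le-|\zeta|^2/2,
\]
and the claim is clear. Otherwise one coordinate satisfies $|z_j|\ge c|\zeta|$ throughout $Q_l$. With the other coordinates fixed, $\sigma=\omega^2-z_j^2$ for some $\omega\in\C$, and
\[
\frac1{|\sigma|}\le\frac1{2|z_j|}\Big(\frac1{|z_j-\omega|}+\frac1{|z_j+\omega|}\Big).
\]
In the variable $z_j$, the measure $\delta_0(\sigma)$ consists of at most two point masses, of size $1/(4|z_j|^2)$. Integrating first in $z_j$ proves~(\ref{eq:boxes}).

For $f$ supported in $B_1$, the mean value inequality and Plancherel's theorem give $\sum_l\sup_{Q_l}|\tilde f|^2\le C\|f\|_{L^2}^2$. We pair~(\ref{eq:Gzeta}) with a function supported in $B_1$ and use~(\ref{eq:boxes}) and the Cauchy--Schwarz inequality. This bounds $G_\zeta$ in $L^2(B_1)$ by $C/|\zeta|$. Since $G_\zeta$ commutes with derivatives,
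\[
\|G_\zeta f\|_{H^{n+2}(B_1)}\le C|\zeta|^{-1}\|f\|_{H^{n+2}},\qquad f\in H_0^{n+2}(B_1).
\]
So $G_\zeta\chi V$ has norm at most $C\epsilon_0|\zl|/|\zeta|\le1/2$ when $\epsilon_0$ is small. The Neumann series gives $u=e^{\zeta\cdot x}\psi$ with $\psi=(I-G_\zeta\chi V)^{-1}1$. It also gives uniqueness and~(\ref{eq:CGO}).

The zeros of $\sigma$ in the strip form a compact set, on which $\nabla_v\sigma=-2z\ne0$. Near this set, $1/\sigma$ is the pullback of a distribution on $\C$ by a submersion, so it depends smoothly on the parameters as a distribution in $v$. Away from this set it is smooth, with bounded derivatives in the parameters. Hence $G_\zeta$ depends smoothly on the parameters in operator norm, and so does $\psi$.

Now let the parameters depend on $\tau$ as in the statement. The factor $\beta$ in~(\ref{eq:Gzeta}) does not depend on $\tau$, and
\[
\frac\partial{\partial\bar\tau}\frac1\sigma=-2\pi\,\overline{\zeta'\cdot v}\;\delta_0(\sigma).
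\]
Since $V$ is holomorphic in $\zl$,
\[
\frac{\partial\psi}{\partial\bar\tau}=(I-G_\zeta\chi V)^{-1}\frac{\partial G_\zeta}{\partial\bar\tau}(\chi V\psi).
\]
Moreover $e^{\zeta\cdot x}(I-G_\zeta\chi V)^{-1}e^{v\cdot x}=u(\zeta+v,a,\zl)$ on the support of $\beta\,\delta_0(\sigma)$. So the representation in~(\ref{eq:dbaru}) holds with
\[
\ZD\mu_\tau=-(2\pi)^{1-n}\,\overline{\zeta'\cdot v}\;\widetilde{\chi V\psi}(v)\,\beta(\Re z-a)\,\delta_0(\sigma)\ZD v .
\]
In the strip, $|\widetilde{\chi V\psi}(v)|\le C|\zl|(1+|v|)^{-n-2}$. Summing the second bound of~(\ref{eq:boxes}) over the boxes gives $\|\mu_\tau\|\le C|\zl||\zeta'|/|\zeta|^2$.\zdia

\end{document}
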